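# Bayesian Networks and the Degree of Equilibrium Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a decision maker (DM) fits a wrong causal model to long-run data, his evaluation of an action can depend on how often each action is taken. Spiegler (2016) characterized the absence of this effect when payoffs may depend on every variable. I solve the problem for an arbitrary set of payoff-relevant variables, and I measure the effect when it is present. A polynomial-time procedure assigns an index $d\in\{0,1,2,\ldots\}\cup\{\infty\}$ to the true graph, the subjective graph and the payoff-relevant set. The action has no parents in either graph. Over all finite environments with positive conditional probabilities, $d$ is the exact maximal degree of the DM's belief as a polynomial in his strategy. Equilibrium effects are absent from all these environments if and only if $d=0$. When $1\le d<\infty$, the DM's problem is always a symmetric game with $d+1$ players. Conversely, the perfect equilibria of any finite game with $d+1$ players correspond one-to-one to his personal equilibria in some environment. When $d=\infty$, there are environments in which no finite symmetric game reproduces his evaluation of actions.

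## 1 Introduction

In the framework of Spiegler (2016), a decision maker (DM) holds a causal model, given by a directed acyclic graph (DAG) $R$. He quantifies it using a long-run distribution $p$ that is consistent with a true DAG $R^*$. Past actions are part of the data, so the consequences he attributes to an action can change with his own long-run strategy. Individual choice then becomes a fixed point, called a personal equilibrium.

When does the fixed point matter? Proposition 6 of that paper answers this question for the DM's belief about *all* variables.[^1] The belief is independent of his strategy if and only if
$$x_i\perp_{R^*}x_1\mid x_{R(i)}\qquad\text{for every } i>1 \text{ with } 1\notin R(i), \tag{S}$$
where $x_1$ is the action and $R(i)$ is the set of parents of $i$. Spiegler calls this property consequentialist rationality.

The result leaves two questions open. First, in applications the DM usually cares about only a few variables. Condition (S) is then sufficient but not necessary, because distortions can offset each other when the other variables are summed out. Second, a failure of (S) does not tell us what kind of equilibrium problem the DM faces. This paper addresses both questions.

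[^1]: Numbered results of Spiegler (2016) refer to the working-paper version of December 8, 2015.

*An example: Three dieters*

Consider a variation on Spiegler's Dieter's Dilemma. A diet $a$ and an independent metabolic trait $z$ jointly determine a chemical level $c$. They also jointly determine health $h$. The true DAG has the links $a\to c\leftarrow z$ and $a\to h\leftarrow z$, and payoffs depend on $a$ and $h$.

The first DM believes that the chemical causes the trait. His DAG is $c\to z\to h\leftarrow a$. The second DM adds the link $a\to z$ to this DAG, and the third adds the link $a\to c$ instead. Their respective beliefs about health are
$$\sum_{c,z}p(c)p(z\mid c)p(h\mid a,z),\qquad \sum_{c,z}p(c)p(z\mid a,c)p(h\mid a,z),\qquad \sum_{c,z}p(c\mid a)p(z\mid c)p(h\mid a,z).$$

All three DMs violate (S), yet they behave very differently. For the first, $p(c)$ and $p(z\mid c)$ both move with the frequency of dieting, but $\sum_c p(c)p(z\mid c)=p(z)$ does not. He is an ordinary maximizer. The belief of the second DM is linear in his strategy, as if he were playing against one copy of himself. The belief of the third has his strategy in a denominator, and no finite number of copies reproduces it in general.

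The contributions of the paper are as follows. Throughout, variables take finitely many values, the true conditional probabilities are positive, and the sizes of the state spaces are unrestricted.

*A complete criterion for equilibrium effects*

Section 2 defines a procedure that simplifies the DM's belief by two rules. It runs in polynomial time and returns an index $d$, which equals $0$, $1$ and $\infty$ for the three dieters. Proposition 1, the main result, shows that the two rules miss nothing: $d$ is the exact degree of the belief in the DM's strategy. In particular, equilibrium effects are impossible if and only if $d=0$. This holds for every true DAG, subjective DAG and payoff-relevant set. Condition (S) is the test for $d=0$ in the special case where every variable is payoff-relevant.

*Personal equilibria as equilibria of games*

Proposition 2 shows that a DM with a finite index $d\ge1$ plays a symmetric game against $d$ copies of himself. It also proves a converse. Given *any* triple with index $d$ and *any* finite game with $d+1$ players, some environment and utility function make the DM's personal equilibria correspond one-to-one to the game's perfect equilibria.

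*Related literature*

The closest result is Spiegler's Proposition 6. A related line of work asks when a misspecified DAG gives *correct* beliefs; see Propositions 7 and 8 in Spiegler (2016), Spiegler (2020), and Schumacher and Thysen (2022). My question is different, since a belief can be wrong and yet invariant to the strategy. Ellis and Thysen (2022) identify the features of a perfect subjective DAG that matter for choice when there is one outcome variable. Ambuehl, Bhui and Thysen (2026) survey the area.

Freni, Henckel and Weichwald (2026) ask whether a given formula equals an interventional distribution, and propose a randomized test within parametric families. The test here is deterministic and non-parametric, but it concerns a different property of a narrower class of formulas. Li and Oikonomou (2024) reduce approximate equilibria of two-player games to approximate Berk–Nash equilibria (Esponda and Pouzo (2016)) of one misspecified agent. Proposition 2 gives an exact embedding, with the DM's causal model fixed in advance.

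Several of my tools are borrowed. The simplification procedure uses barren-node removal (Shachter (1986)) and the factorization of marginals into confounded components (Tian and Pearl (2002)). Expansion around the uniform distribution is used by Evans (2018). Lemma 2 adapts the argument that homomorphism counts are linearly independent (Lovász (2012)). The last step in the proof of Proposition 2 follows the symmetrization of games by Griesmer, Hoffman and Robinson (1963).

## 2 The Modeling Framework

Let $N=\{1,\ldots,n\}$ label the variables, with $x_1$ the action. Fix DAGs $R^*$ and $R$ on $N$ such that $R^*(1)=R(1)=\varnothing$. Fix also a set $M\subseteq N$ of payoff-relevant variables, with $1\in M$.

### 2.1 Beliefs

An *environment* consists of finite sets $X_1,\ldots,X_n$ and strictly positive conditional distributions $\theta_i(x_i\mid x_{R^*(i)})$ for $i>1$. Write $A=X_1$. A *strategy* is a distribution $\sigma\in\Delta(A)$. Setting $\theta_1=\sigma$, the long-run distribution is $p=\prod_i\theta_i$. The DM's belief about the payoff-relevant variables, conditional on his action $x_1$, is
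$$b(x_M;\sigma)=\sum_{x_{N-M}}\ \prod_{i>1}p(x_i\mid x_{R(i)}). \tag{1}$$

Each term in the product is a ratio of affine functions of $\sigma$. If $1\in R(i)$, the ratio does not depend on $\sigma$. Otherwise its denominator is positive on all of $\Delta(A)$. Hence $b$ extends continuously to strategies without full support.

**Definition 1** *The **degree** of $(R^*,R,M)$ is the least $k$ such that, in every environment, every function $b(x_M;\cdot)$ is a polynomial of degree at most $k$ on $\Delta(A)$. If there is no such $k$, the degree is $\infty$.*

Degree zero is consequentialist rationality restricted to the variables in $M$.

### 2.2 Decisions

Given a utility function $u(x_M)$, the DM evaluates the action $a$ by
$$U(a,\sigma)=\sum_{x_M:\,x_1=a}b(x_M;\sigma)\,u(x_M).$$
Following Spiegler (2016), a full-support strategy $\sigma$ is an *$\varepsilon$-perturbed equilibrium* if every action with $\sigma(a)>\varepsilon$ maximizes $U(\cdot,\sigma)$. A *personal equilibrium* is a limit of $\varepsilon$-perturbed equilibria as $\varepsilon\to0$.

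I will compare this with a standard notion for finite games. A fully mixed profile is *$\varepsilon$-perfect* if every action played with probability above $\varepsilon$ is a best reply. A *perfect equilibrium* is a limit of such profiles as $\varepsilon\to0$ (Selten (1975), Myerson (1978)).

### 2.3 The Index

The procedure operates on formulas such as $\sum_{a'}\sigma(a')\theta_c(c\mid a',z)$, which I treat as combinatorial objects.

A *network* consists of vertices and factors, each of which has a type in $N$. A factor of type $i$ has a *head*, which is a vertex of type $i$. It also has one *tail* of type $j$ for each $j\in R^*(i)$. A vertex is either *named* or *hidden*. The name $i$ stands for the variable $x_i$ and is carried by at most one vertex, of type $i$. Every hidden vertex is the head of exactly one factor.

The *value* of a network is the product of the terms $\theta_i(\text{head}\mid\text{tails})$ over its factors, summed over the values of its hidden vertices. Vertices that touch no factor are ignored. Two networks are identified if they are isomorphic by a map that preserves types and names.

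To *prune* a network, repeatedly delete a hidden vertex that is not a tail, together with the factor it heads. This leaves the value unchanged, because each $\theta_i$ sums to one. Two factors are *joined* if they share a hidden vertex. The connected components of the pruned network under this relation are its *pieces*. The value of a network is the product of the values of its pieces.

For $S\subseteq N$, take the network with one vertex and one factor for each node of $R^*$, and name the vertices in $S$. Let $\mathcal P(S)$ be its collection of pieces. Their product is $p(x_S)$.

*The reduction.* Start with $V=N$ and two multisets of pieces,
$$\mathcal N=\biguplus_{i>1}\mathcal P(R(i)\cup\{i\}),\qquad \mathcal D=\biguplus_{i>1}\mathcal P(R(i)).$$
Apply the following rules, in any order, until neither applies.

1. **Cancel.** If a piece belongs to both $\mathcal N$ and $\mathcal D$, remove one copy from each.
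2. **Hide.** If a name $i\in V-M$ occurs in no piece of $\mathcal D$, remove $i$ from $V$. Glue the pieces of $\mathcal N$ that contain $i$ along their common names, and make the vertex $i$ hidden. Replace these pieces by the pieces of the resulting network.

**Lemma 1** *The reduction is well defined and runs in time polynomial in $n$. At every stage, for full-support $\sigma$,*
$$b(x_M;\sigma)=\sum_{x_{V-M}}\frac{\prod_{H\in\mathcal N}H}{\prod_{H\in\mathcal D}H}. \tag{2}$$
*Moreover, the number of factors headed by a name $i\in V$ in $\mathcal N$, minus the corresponding number in $\mathcal D$, is one if $i>1$ and zero if $i=1$.*

Call a factor of type 1 an *action factor*.

**Definition 2** *Run the reduction to its end. The **index** $d$ is $\infty$ if some piece of $\mathcal D$ contains an action factor. Otherwise, $d$ is the number of action factors in $\mathcal N$, counted with multiplicity.*

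An action factor with a named head is a piece by itself. By Lemma 1, all such pieces cancel. Each surviving action factor therefore has a hidden head, which I call a *draw*. A draw is an action sampled from the long-run strategy.

## 3 Illustrations

### 3.1 Reverse Causation: The Three Dieters

In the example of the Introduction, three pieces have hidden vertices:
$$C=\sum_{a',z'}\sigma(a')\theta_z(z')\theta_c(c\mid a',z'),\qquad E=\sum_{a'}\sigma(a')\theta_c(c\mid a',z),\qquad J=\sum_{z'}\theta_z(z')\theta_c(c\mid a,z').$$
After cancellation, the three beliefs are the sums over $c$ and $z$ of
$$E\,\theta_z(z)\theta_h(h\mid a,z),\qquad \frac{C\,\theta_c(c\mid a,z)}{J}\,\theta_z(z)\theta_h(h\mid a,z),\qquad \frac{J\,E}{C}\,\theta_z(z)\theta_h(h\mid a,z).$$

For the first DM, we can hide $c$. Pruning then deletes $E$ together with its draw, so $d=0$. For the other two, $c$ occurs in the denominator and cannot be hidden. Hiding $z$ creates no further cancellation. The second DM is left with one draw, in the numerator, so $d=1$. The third has a draw in the denominator, so $d=\infty$. The third DM differs from the first only by recognizing a link that really exists.

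### 3.2 Coarseness: Neglected Channels

Let $R^*$ have the links $a\to v_j\to y$ for $j=1,\ldots,k$, and let payoffs depend on $a$ and $y$. Suppose $R$ omits all the links $a\to v_j$. The reduction gives
$$b=\sum_{v_1,\ldots,v_k}\theta_y(y\mid v_1,\ldots,v_k)\prod_{j=1}^k\sum_{a_j}\sigma(a_j)\theta_{v_j}(v_j\mid a_j).$$
Thus $d=k$, and every finite index occurs.

### 3.3 An Effect That Pure Strategies Conceal

Let $R^*$ be $y_1\to c_1\leftarrow a\to c_2\leftarrow y_2$, and let payoffs depend on $a$, $y_1$ and $y_2$. In $R$, the nodes $a$ and $y_2$ have no parents, $R(c_2)=\{y_2\}$, $R(c_1)=\{y_2,c_2\}$ and $R(y_1)=\{c_1,c_2\}$. Then
$$b=\sum_{c_1,c_2}\frac{p(y_2,c_1,c_2)\,p(y_1,c_1,c_2)}{p(c_1,c_2)}.$$
The denominator is a single piece that contains a draw and does not cancel, so $d=\infty$. However, under a pure strategy the pairs $(y_1,c_1)$ and $(y_2,c_2)$ are independent, and $b$ equals the correct belief $p(y_1)p(y_2)$. Comparing beliefs across pure strategies is therefore not a valid test for equilibrium effects.

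## 4 General Analysis

All proofs are in Appendix A.

### 4.1 Consequentialist Rationality

**Proposition 1** *The degree of $(R^*,R,M)$ equals its index $d$. If $d=\infty$, there is an environment in which the belief is not a polynomial in $\sigma$.*

It follows that the index does not depend on the order in which the rules are applied. The upper bound on the degree can be read off (2). The substance of the result is the lower bound: no identity beyond the two rules can reduce the belief's dependence on $\sigma$.

The idea of the proof is to expand (2) as a power series whose terms are indexed by graphs. A denominator contributes arbitrarily high powers. These yield terms in which every summed variable is touched by so many factors that it can still be recognized after the summation. Such terms cannot cancel against any others.

**Corollary 1** *The following are equivalent.*

*(i) $d=0$.*

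*(ii) In every environment, $b$ does not depend on $\sigma$.*

*(iii) For every environment and every $u(x_M)$, the set of personal equilibria is $\Delta(A')$ for some $A'\subseteq A$, as it is for a maximizer.*

When all variables are payoff-relevant, the index has a closed form. For $S\subseteq N-\{1\}$, let $\partial S$ be the set of $j\in S$ for which $x_j\perp_{R^*}x_1\mid x_{S-\{j\}}$ fails. Let $I=\{i>1:1\notin R(i)\}$.

**Corollary 2** *Let $M=N$. Form the two lists $(\partial R(i))_{i\in I}$ and $(\partial(R(i)\cup\{i\}))_{i\in I}$, and discard empty sets. If the first list is contained in the second as a multiset, then $d$ is the difference between their lengths. Otherwise $d=\infty$. In particular, $d=0$ if and only if (S) holds.*

### 4.2 The Number of Players

Say that a finite symmetric game with action set $A$ *represents* the DM's problem if $U(a,\sigma)$ is the expected payoff from $a$ when all opponents independently play $\sigma$. In that case, the personal equilibria are exactly the limits of the game's symmetric $\varepsilon$-perfect profiles.

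**Proposition 2** *Fix $(R^*,R,M)$ with index $d$.*

*(i) Let $k\ge0$. The DM's problem is represented by a symmetric game with $k+1$ players, for every environment and every $u(x_M)$, if and only if $k\ge d$. If $d=\infty$, some environment and utility function admit no representation with any finite number of players.*

*(ii) Suppose $1\le d<\infty$, and take any finite game with $d+1$ players and disjoint action sets $B_0,\ldots,B_d$. There are an environment with $A=B_0\cup\cdots\cup B_d$ and a utility function $u(x_M)$ such that*
$$\sigma\mapsto\big(\sigma(\cdot\mid B_0),\ldots,\sigma(\cdot\mid B_d)\big)$$
*is a bijection from the DM's personal equilibria onto the game's perfect equilibria.*

The game in part (ii) need not be symmetric, and the DAGs are fixed before it is chosen. For instance, the second dieter can reproduce the perfect equilibria of every finite two-player game. A DM who neglects two channels, as in Section 3.2, can do the same for every finite three-player game.

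## 5 Concluding Remarks

The index separates causal errors that condition (S) groups together. Some leave the DM a maximizer, some turn his problem into a game with a definite number of players, and the rest lead outside the class of finite games. Appendix B extends Proposition 1 to a DM who observes a signal that he regards as exogenous.

Two limitations should be noted. First, the upper bounds hold on all finite state spaces, but the lower bounds and the embedding of games use sufficiently large ones. I do not show that the criterion remains necessary when, say, all variables are binary. Second, when $d=\infty$, I show that equilibrium effects occur and that no finite game represents the DM's evaluations in general. I do not characterize which sets of personal equilibria can arise in that case.

## Appendix A: Proofs

### Lemma 1

Initially, (2) is a restatement of (1). The name $i$ heads one factor in $\mathcal P(S)$ if $i\in S$, and none otherwise. This gives the stated counts at the start. Cancellation preserves both (2) and the counts.

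Suppose $i$ is about to be hidden. It heads no factor in $\mathcal D$, and hence exactly one in $\mathcal N$, so hiding it produces a network. The sum over $x_i$ can be moved inside the numerator, so (2) is preserved. Pruning deletes only factors with hidden heads, so the counts are preserved too.

Each step lowers $|V|+|\mathcal D|$, and there are never more than $2n^2$ factors. A piece of $\mathcal D$ has at most one vertex of each type. Among networks with this property, it is determined by its factor types and its names. The test for cancellation therefore takes polynomial time. ∎

### Diagrams

From now on, $V$, $\mathcal N$ and $\mathcal D$ denote the final output of the reduction. Thus $\mathcal N$ and $\mathcal D$ have no piece in common, and every name in $V-M$ occurs in $\mathcal D$.

Write $\theta_i=(1+f_i)/|X_i|$, where $f_i$ has mean zero in its head argument. A *diagram* is defined like a network, with three changes:

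- A hidden vertex may head any number of factors.
- There may be several names of the same type.
- The value is the product of the terms $f_i(\text{head}\mid\text{tails})$, *averaged* uniformly over the hidden vertices.

A diagram is *null* if some hidden vertex touches only one factor and is the head of that factor. A null diagram has value zero. An *atom* is a non-null diagram that is connected through its hidden vertices. Its *weight* is its number of factors.

Fix a finite set of names and treat the atoms as indeterminates. Monomials in the atoms are then exactly the non-null diagrams. There are finitely many of each weight, and the formal power series in the atoms form an integral domain. On given state spaces, a diagram evaluates to a polynomial in $f$ whose degree in $f_i$ is its number of factors of type $i$.

I use two settings. In the *free setting*, all types are treated alike. In the *fixed-action setting*, $A$ is given and there are no action factors. Every vertex of type 1 is then named by an element of $A$, which is also its value.

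**Lemma 2** *Consider a nonzero linear combination of non-null diagrams, all with the same number of factors of each type. Let $|X_i|=L$ for all $i$ (for all $i>1$ in the fixed-action setting). If $L$ is sufficiently large, the value of the combination is not identically zero as a function of $f$ and of the values of the names.*

**Proof.** Let $h(\Gamma)$ be the number of hidden vertices of $\Gamma$. Among the diagrams with a nonzero coefficient, choose $\Gamma$ to minimize $h$. Regard the names and the hidden vertices of $\Gamma$ as distinct points in the state spaces of their types, and give each name itself as its value. Take an indeterminate $\xi_e$ for each factor $e$ of $\Gamma$, and set
$$f_i(s\mid t)=\sum_{e\text{ of type }i}\xi_e\Big(\mathbf 1\{s=\mathrm{head}(e)\}-\frac1L\Big)\mathbf 1\{t=\mathrm{tails}(e)\}.$$
These functions have mean zero in $s$.

Let $\Gamma'$ be any diagram in the combination, and consider the coefficient of $\prod_e\xi_e$ in $L^{h(\Gamma')}\Gamma'$. It is a sum over type-preserving bijections from the factors of $\Gamma'$ to those of $\Gamma$. Each summand is a product with one term for each vertex $v$ of $\Gamma'$.

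The bijection sends each incidence of $v$ with a factor to a vertex of $\Gamma$. As $L\to\infty$, the term for $v$ tends to one if all these vertices coincide (and equal $v$, when $v$ is named). Otherwise it tends to zero. This is immediate when $v$ is named or is a tail, since its value is then pinned down. In the remaining case, $v$ heads $m\ge2$ factors because $\Gamma'$ is not null, and
$$\sum_s\prod_{r=1}^m\Big(\mathbf 1\{s=s_r\}-\frac1L\Big)=\mathbf 1\{s_1=\cdots=s_m\}+O(1/L).$$

The coefficient therefore converges to the number of homomorphisms $\Gamma'\to\Gamma$ that fix names and are bijective on factors. Under such a map, every hidden vertex of $\Gamma$ is the image of a hidden vertex. If $h(\Gamma')=h(\Gamma)$, the map is therefore an isomorphism.

Now multiply the whole combination by $L^{h(\Gamma)}$. In the coefficient of $\prod_e\xi_e$, the contribution of every $\Gamma'\ne\Gamma$ vanishes in the limit. The contribution of $\Gamma$ has a nonzero limit. ∎

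Diagrams with different factor counts have different degrees in $(f_i)_i$. Lemma 2 thus implies that a nonzero formal series has a nonzero evaluation for all large $L$.

For a polynomial $P$ in the atoms, let $P^{\rm top}$ be its part of highest weight.

**Lemma 3** *Let $P$ and $Q$ be polynomials in the atoms, where $Q$ has a nonzero constant term and $Q^{\rm top}$ is a monomial. Let $m$ be a monomial that occurs in $P^{\rm top}$ and shares no atom with $Q^{\rm top}$. Then for every $K$, the power series of $P/Q$ contains a monomial divisible by $m\,(Q^{\rm top})^K$.*

**Proof.** Let $D$ be the partial derivative whose multi-index is the exponent vector of $m(Q^{\rm top})^K$, and let $w$ be the weight of this monomial. Then $D(m/Q^{\rm top})\neq0$. Distinct Laurent monomials that are not annihilated by $D$ have non-proportional derivatives. Hence $D(P^{\rm top}/Q^{\rm top})$ is nonzero, and it is homogeneous.

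Define the weight of a rational function as the top weight of its numerator minus that of its denominator. The difference $P/Q-P^{\rm top}/Q^{\rm top}$ has lower weight than $P^{\rm top}/Q^{\rm top}$. The operator $D$ lowers the weight of the difference by at least $w$, and that of $P^{\rm top}/Q^{\rm top}$ by exactly $w$. Therefore $D(P/Q)\ne0$, which is the claim. ∎

*Expanding the belief.* For a piece $H$, let $\hat H$ be its value multiplied by $|X_i|$ for each factor of type $i$ with a named head. Expanding $\prod(1+f_i)$ expresses $\hat H$ as the sum of the diagrams formed by subsets of the factors of $H$. After dropping null diagrams, $\hat H$ is a polynomial in the atoms with constant term one.

Since $H$ is pruned and connected, the full set of its factors is an atom $z_H$, and $\hat H^{\rm top}=z_H$. Distinct pieces give distinct atoms. By the counts in Lemma 1,
$$b\cdot\prod_{i\in M-\{1\}}|X_i|=\text{the average over }x_{V-M}\text{ of }F,\qquad F=\frac{\prod_{H\in\mathcal N}\hat H}{\prod_{H\in\mathcal D}\hat H}. \tag{3}$$

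Averaging acts on the power series of $F$ by hiding the names in $V-M$ in each monomial. Call the resulting diagram the *image* of the monomial. Summing the non-null images gives a formal series. On any state spaces, its evaluation is the Taylor series of the left-hand side of (3) at $f=0$.

Fix $K$ larger than both $n$ and the total number of factors in $\mathcal N$ and $\mathcal D$. Call a vertex *heavy* if it touches at least $K$ factors.

**Lemma 4** *Let $\Gamma$ be a monomial of the series of $F$ in which every name in $V-M$ is heavy. Its image is non-null, and no other monomial of the series has the same image.*

**Proof.** Every atom of $F$ is part of a single piece, so none of its hidden vertices is heavy. In the image of any monomial, the heavy hidden vertices are therefore former names. The image of $\Gamma$ has exactly one such vertex of each type in $V-M$. These vertices identify all the names that were hidden, so the image determines $\Gamma$. The newly hidden vertices touch at least two factors each, so the image is non-null. ∎

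### Proposition 1

If $d<\infty$, the denominator in (2) does not involve $\sigma$, and the numerator is a polynomial of degree at most $d$ in $\sigma$. Hence the degree is at most $d$.

For the lower bound, work in the free setting. Since $\mathcal N$ and $\mathcal D$ have no piece in common, Lemma 3 gives a monomial $\Gamma$ in the series of $F$ that is divisible by
$$\prod_{H\in\mathcal N}z_H\prod_{H\in\mathcal D}z_H^K .$$
Every name in $V-M$ occurs in $\mathcal D$, and so is heavy in $\Gamma$. By Lemma 4, the image of $\Gamma$ has a nonzero coefficient in the series of $b$.

Let $k$ be the number of action factors in $\Gamma$. Then $k\ge d$ if $d<\infty$, and $k\geq K>n$ if $d=\infty$. By Lemma 2, there are state spaces on which the Taylor series of some $b(x_M;\cdot)$ has a nonzero term of degree $k$ in $f_1=|A|\sigma-1$. In some environment, this belief is therefore not a polynomial of degree below $k$ in $\sigma$. This settles the case $d<\infty$.

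Finally, (1) is a sum of products of $n-1$ ratios of affine functions of $\sigma$. Along any line through a full-support strategy, parametrized by $t$, it is $O(|t|^{n-1})$ as $|t|\to\infty$. If it is a polynomial, its degree is thus at most $n-1$. When $d=\infty$, the belief just found is therefore not a polynomial. ∎

### Corollary 1

Proposition 1 gives the equivalence of (i) and (ii). Under (ii), $U$ does not depend on $\sigma$, and the personal equilibria are the mixtures of its maximizers. This gives (iii).

Suppose (ii) fails, so that $\varphi(\sigma)=b(\bar x_M;\sigma)$ is non-constant for some environment and some $\bar x_M$. Fix a full-support strategy $\sigma^0$. When the action is $\bar x_1$, let $u$ be the indicator of $\bar x_M$. For every other action, let $u$ be the constant $\varphi(\sigma^0)$.

By continuity of $U$, a full-support strategy $\sigma$ is a personal equilibrium exactly when $\varphi(\sigma)=\varphi(\sigma^0)$. This holds for some full-support strategies and fails for others, so (iii) fails. ∎

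### Corollary 2

I use the moralization criterion (Lauritzen et al. (1990)). For disjoint $B,C,S$, we have $x_B\perp_{R^*}x_C\mid x_S$ if and only if $S$ separates $B$ from $C$ in the following undirected graph. Its nodes are $B\cup C\cup S$ and their ancestors, and two nodes are adjacent if they are parent and child or have a common child in this set.

Let $1\notin S$. Pruning the network for $p(x_S)$ leaves the factors of $S$ and its ancestors. If 1 is not an ancestor of $S$, no action factor remains and $\partial S=\varnothing$. Otherwise, exactly one piece $H$ contains an action factor. Its names are the elements of $S$ that can be reached from 1 through hidden vertices in the undirected graph. They form the set $\partial S$.

Every hidden vertex of $H$ has a directed path to one of these names. Hence $H$ also belongs to $\mathcal P(S')$ whenever $\partial S\subseteq S'\subseteq S$. In particular, $H$ is determined by $\partial S$.

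When $M=N$, the reduction consists only of cancellations. For $i\notin I$, the action factors are the pieces $\sigma(x_1)$, which cancel. The formula for $d$ follows.

If $i\in I$ satisfies the independence in (S), then $i\notin\partial(R(i)\cup\{i\})$, and by the previous observation its entries in the two lists are equal. Remove all such pairs. If nothing remains, $d=0$. Otherwise, take the last remaining $i$ in a topological order of $R$. Its entry in the second list contains $i$, whereas no remaining entry in the first list does. Hence $d\neq0$. ∎

### Proposition 2

*Part (i).* Suppose $d<\infty$, and fix the DM's action $a$. For $c=(\alpha_1,\ldots,\alpha_d)\in A^d$, let $T_c$ be the right-hand side of (2) after we set $x_1=a$, delete the action factors, and set the $d$ draws equal to $\alpha_1,\ldots,\alpha_d$. It is a function of $x_{M-\{1\}}$.

For a multiset $\mu$ of $d$ actions, let $T_\mu$ be the sum of $T_c$ over the distinct orderings $c$ of $\mu$. Let $\sigma^\mu=\prod_{\alpha\in\mu}\sigma(\alpha)$. Then
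$$b=\sum_{c}\sigma(\alpha_1)\cdots\sigma(\alpha_d)\,T_c=\sum_\mu\sigma^\mu T_\mu. \tag{4}$$

Define the payoff from $a$ against the opponents' profile $c$ as $\sum_{x_{M-\{1\}}}uT_c$, averaged over the permutations of $c$. This symmetric game has $d+1$ players and represents the DM's problem. Players who do not affect payoffs can be added to it.

Conversely, a representation with $k+1$ players makes $U(a,\cdot)$ a polynomial of degree at most $k$. Taking $u$ to be an indicator function and applying Proposition 1 gives the remaining claims.

*Part (ii).* Fix $A=B_0\cup\cdots\cup B_d$. For $a\in A$, let $\mathcal S(a)$ be the collection of sets of $d$ distinct actions other than $a$. Steps 1–3 establish the following.

**Claim.** *There is an environment with action set $A$ in which, for every $a$, every linear combination of $\{\sigma^\nu\}_{\nu\in\mathcal S(a)}$ equals $U(a,\sigma)$ for a suitable choice of $u(a,\cdot)$.*

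Fix $a$ and work in the fixed-action setting. Substituting $c$ for the draws splits the pieces of $\mathcal N$ into connected components, and leaves the pieces of $\mathcal D$ intact. Call all these components *fragments*. They are still pruned, and the way the pieces split does not depend on $c$.

As in (3), $T_c$ is a positive constant times the average of $F_c=P_c/Q$. Here $P_c$ and $Q$ are the products of the normalized fragments from $\mathcal N$ and $\mathcal D$, respectively. The proof of Lemma 4 applies to $F_c$ and to sums of such functions. Three facts will be used.

(a) Every entry of $c$ occurs as a name in $P_c^{\rm top}$. This is because every draw is a tail of some factor.

(b) If no entry of $c$ equals $a$, then $P_c^{\rm top}$ and $Q^{\rm top}$ share no atom. A fragment of a piece with draws contains one of these draws, and hence a name from $A-\{a\}$. No such name occurs in $Q$. The other fragments are original pieces, which did not cancel.

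(c) Every atom of $F_c$ contains a name from $V-\{1\}$. To see this, take a factor of the atom whose type comes last in a topological order of $R^*$. Its head is not a tail. If the head were hidden, it would head only this factor, and the atom would be null.

*Step 1: Every summed variable is linked to a payoff-relevant one.* Link two elements of $V-\{1\}$ if they are names in a common fragment. I show that every connected class of this relation meets $M$.

Suppose a class $Z$ does not. Take $\alpha\ne a$ and $c=(\alpha,\ldots,\alpha)$. By (4), $T_c$ is the DM's belief under the pure strategy $\alpha$, so it sums to one in every environment. By Lemma 2, hiding *all* names in $V-\{1\}$ turns the series of $F_c$ into the constant 1. In this step, "image" refers to this operation.

Write $F_c=F_ZF'$, where $F_Z$ collects the fragments with names in $Z$. Every element of $Z$ occurs in a denominator of $F_Z$. By (b) and Lemma 3, the series of $F_Z$ contains a monomial $\Gamma$ in which every name in $Z$ is heavy. Its image is nonempty and non-null. By (c), each component of the image contains one of these heavy vertices.

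Let $\Gamma'$ be any monomial of $F_c$ with the same image. The heavy hidden vertices of the image must come from the names in $Z$. An atom of $F'$ has no name in $Z$, and the only names it can share with atoms of $F_Z$ are of type 1. Any such atom in $\Gamma'$ would thus produce a component with no vertex from $Z$. Hence $\Gamma'$ uses only atoms of $F_Z$, and $\Gamma'=\Gamma$.

The series of $F'$ has constant term one. The image of $\Gamma$ therefore has a nonzero coefficient, which is a contradiction.

*Step 2: A diagram that isolates $T_\nu$.* After the names in $V-M$ are hidden, call an atom *open* if it contains a name from $M-\{1\}$, and *closed* otherwise.

Let $\nu\in\mathcal S(a)$, and let $P_\nu$ be the sum of $P_c$ over the orderings $c$ of $\nu$. The monomials $P_c^{\rm top}$ have equal weight and positive coefficients, so each occurs in $P_\nu^{\rm top}$. Fix one ordering $c$. By (b) and Lemma 3, the series of $P_\nu/Q$ contains a monomial divisible by $P_c^{\rm top}(Q^{\rm top})^K$. By Lemma 4, its image $\Gamma_\nu$ has a nonzero coefficient in the series of $T_\nu$.

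This monomial contains every fragment in full. By Step 1 and (c), all atoms of $\Gamma_\nu$ are therefore open. By (a), $\Gamma_\nu$ contains all $d$ actions in $\nu$ as names. On the other hand, the only names of type 1 in the series of $T_\mu$ are $a$ and the elements of $\mu$.

Regard each $T_\mu$ as a series in the open atoms, whose coefficients are series in the closed atoms. We have shown that
$$\text{the coefficient of }\Gamma_\nu\text{ in }T_\mu\text{ is nonzero if and only if }\mu=\nu. \tag{5}$$

*Step 3: A single environment.* Let $r$ be the largest dimension of the span of $\{T_\mu:\mu\notin\mathcal S(a)\}$, over all environments with action set $A$. Choose a collection $\mathcal B$ of $r$ such multisets whose functions $T_\mu$ are linearly independent in some environment.

Take $r+|\mathcal S(a)|$ disjoint copies $x^{(j)}$ of the names in $M-\{1\}$. Form the square matrix with entries $T_\mu(x^{(j)})$, where the columns are indexed by $\mu\in\mathcal B\cup\mathcal S(a)$ and the rows by $j$.

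Consider the minor on the first $r$ rows and the columns $\mathcal B$. For suitable state spaces and values of the names, it is a nonzero rational function of $f$ that is regular at $f=0$. Its formal series is therefore nonzero.

Index the remaining rows by $\nu\in\mathcal S(a)$. Different rows involve different open atoms. In the full determinant, extract the coefficient of $\prod_\nu\Gamma_\nu$, where each $\Gamma_\nu$ is written in the names of its own row. By multilinearity and (5), this coefficient is, up to sign, the minor multiplied by the nonzero coefficients in (5). The ring of series is an integral domain, so the determinant is a nonzero series.

By Lemma 2, for all large $L$ the functions $\{T_\mu:\mu\in\mathcal B\cup\mathcal S(a)\}$ are linearly independent in an open dense set of environments with $|X_i|=L$ for $i>1$. Since $A$ is finite, one environment serves for every $a$.

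In that environment, the maximality of $r$ implies that every $T_\mu$ with $\mu\notin\mathcal S(a)$ lies in the span of $\{T_\mu\}_{\mu\in\mathcal B}$. We can thus choose $u(a,\cdot)$ orthogonal to all these functions, with arbitrary inner products with the functions $T_\nu$, $\nu\in\mathcal S(a)$. By (4), this proves the Claim.

*Step 4: Embedding the game.* Rescale the players' payoffs $g_0,\ldots,g_d$ to lie in $[1,2]$. By the Claim, we can arrange that for every $i$ and every $\beta\in B_i$,
$$U(\beta,\sigma)=\sum_{\beta_{-i}}g_i(\beta,\beta_{-i})\prod_{j\ne i}\sigma(\beta_j).$$
For a full-support $\sigma$, let $m_i=\sigma(B_i)$, $\tau_i=\sigma(\cdot\mid B_i)$ and $\Pi=\prod_jm_j$. Then $U(\beta,\sigma)=g_i(\beta,\tau_{-i})\,\Pi/m_i$. Define $v_i(\tau)=\max_{\beta\in B_i}g_i(\beta,\tau_{-i})$, which lies in $[1,2]$.

Let $\sigma$ be an $\varepsilon$-perturbed equilibrium with $\varepsilon<1/(2(d+1)|A|)$. A block $B_i$ of largest mass contains an action with probability above $\varepsilon$, and this action is optimal. Hence $2\Pi/\max_im_i\ge\Pi/\min_im_i$. It follows that $m_i\ge1/(2(d+1))$ for every $i$.

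Every block therefore contains an optimal action, so $v_i(\tau)/m_i$ is the same for all $i$. Equivalently,
$$\sigma(\beta)=\tau_i(\beta)\,\frac{v_i(\tau)}{\sum_jv_j(\tau)}\qquad\text{for }\beta\in B_i. \tag{6}$$
An action that is not a best reply to $\tau_{-i}$ has $\sigma(\beta)\le\varepsilon$. Thus $\tau$ is $2(d+1)\varepsilon$-perfect.

Conversely, let $\tau$ be $\varepsilon$-perfect, and define $\sigma$ by (6). The maximum of $U(\cdot,\sigma)$ is the same in all blocks. If $\sigma(\beta)>\varepsilon$, then $\tau_i(\beta)>\varepsilon$, so $\beta$ attains this maximum. Hence $\sigma$ is an $\varepsilon$-perturbed equilibrium.

The map (6) is continuous and gives every block a mass of at least $1/(2(d+1))$. Conditioning on the blocks is its continuous inverse. Letting $\varepsilon\to0$ yields the bijection. ∎

## Appendix B: The Case of an Informed DM

Add a signal $x_0$, so that $N=\{0,1,\ldots,n\}$. Assume that $R(1)=R^*(1)=\{0\}$, $R(0)=\varnothing$ and $\{0,1\}\subseteq M$. The signal may have parents other than the action in $R^*$.

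An environment now also includes a positive $\theta_0$, and a strategy is a full-support conditional distribution $\theta_1=\sigma(x_1\mid x_0)$. The DM's belief conditional on $(x_0,x_1)$ is still given by (1). Define the degree, the reduction and the index exactly as before.

**Proposition 3** *Under these assumptions, the degree equals the index. In particular, the belief is independent of the strategy in every environment if and only if $d=0$.*

**Proof.** In Lemma 1, the net count of factors is now zero for both names 0 and 1. Accordingly, the constant in (3) is the product over $M-\{0,1\}$. Every marginal of $p$ is still affine in $\sigma$. Lemmas 2–4 and the proof of Proposition 1 nowhere require action factors to have no tails, so they apply unchanged. ∎

Proposition 13 in Spiegler (2016) states conditions for the informed case with $M=N$. In the version cited here, its second condition is not necessary. Let $R^*$ be $1\leftarrow0\to2$, and let $R$ have the single link $0\to1$. The belief about $x_2$ is $p(x_2)$, which does not depend on $\sigma$, and the reduction gives $d=0$. Yet that condition requires $x_2\perp_{R^*}x_0\mid x_1$, which fails. Proposition 3 gives an exact criterion whenever $R(0)=\varnothing$.
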